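# Density estimation for associated vectors: ties and an exact covariance condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X_n$, $n\in\mathbb Z$, be a strictly stationary associated sequence of square integrable vectors in $\mathbb R^d$ with marginal density $f$, and let $r_j$ be the sum of the covariances between the coordinates of $X_0$ and $X_j$. We assume $\sum_j r_j^{d/(d+2)}<\infty$ and nothing else about the joint distributions. Around almost every point where $f>0$, the sample then behaves as a compound Poisson process whose clusters are the exact ties. At those points the kernel estimator, with a Lipschitz kernel of suitable decay, is asymptotically normal whenever $h_n\to0$ and $nh_n^d\to\infty$. Its limit variance is that of independent sampling multiplied by the conditional mean size of a class of tied observations. Among nonincreasing covariance bounds with a doubling property, the condition is also necessary, in every dimension and for each such bandwidth. When it fails, the estimator may even converge to zero everywhere for some of these bandwidths. The approximation and its converse extend to marginal distributions of dimension $s\in(0,d]$, with exponent $s/(s+2)$.

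## 1 Introduction

Kernel density estimators often have the same limit distribution for dependent data as for independent data. Under association one would like to read their behaviour from the covariances alone, since these govern the dependence (Newman [14]). Consistency was proved by Roussas [17] and Bagai and Prakasa Rao [2], and for vectors by Masry [12]. Asymptotic normality was obtained by Roussas [18] and, for weak dependence notions that include association, by Doukhan and Louhichi [9] and Bardet, Doukhan, Lang and Ragache [5]; see also Bulinski and Shashkin [6]. The central limit theorems known to us all add some hypothesis on the joint distributions. For instance, the result of [5] that covers association requires uniformly bounded densities for the pairs $(X_0,X_j)$, a decay $O(j^{-\lambda})$ with $\lambda>5$, and a restriction on the bandwidth. Under conditions of mixing type, integrated risks have been bounded without pair densities (Viennet [21], Rio [16], Dedecker and Merlevède [8]), but such bounds give no limit distribution.

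Oliveira [15] pointed out that pair densities fail to exist in very simple associated models, such as moving minima, where $X_0=X_j$ with positive probability. Guided by point processes, he allowed mass on the diagonal and identified its density as the factor in the limit variance. His conditions still concern the pair distributions: they exclude all other singular mass and require uniform convergence of sums of pair densities. There is also a difficulty in making Newman's inequality local. The constant in Lemma 4.3 of [15] is the integral of the square of a nonconstant monotone function, hence infinite. We take the point of view of [15], but use none of its results.

We show that, for stationary sequences and at almost every point, the diagonal picture follows from a covariance condition, and we find that condition exactly. Suppose that $X_0$ has a density $f$ and that

$$\sum_j r_j^{d/(d+2)}<\infty,\qquad r_j=\sum_{a,b=1}^d \mathrm{Cov}(X_{0,a},X_{j,b}).\tag{1}$$

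Then $\gamma(x)=\sum_{j\in\mathbb Z}\mathbb P(X_j=X_0\mid X_0=x)$ is finite at almost every $x$ with $f(x)>0$. At almost every such $x$, for every Lipschitz kernel satisfying condition **(K)** below and every bandwidth with $h_n\to0$ and $nh_n^d\to\infty$,

$$\sqrt{nh_n^d}\,\big(\widehat f_n(x)-\mathbb E\widehat f_n(x)\big)\longrightarrow N\Big(0,\ f(x)\gamma(x)\int K^2\Big)$$

in distribution. This is one consequence of a compound Poisson approximation that holds with no relation between $n$ and $h$ (Theorem 3.1). We also obtain almost sure convergence and, for bounded $f$ and compactly supported $K$, a studentization based on the observed ties. The exceptional null set cannot be removed.

Section 5 proves that (1) is necessary among nonincreasing bounds $\theta_j$ with $\inf_j\theta_{2j}/\theta_j>0$. In particular, $r_j=O(j^{-\lambda})$ guarantees the result exactly when $\lambda>1+2/d$, so the requirement becomes weaker as the dimension grows. For $d=1$, (1) is the summability of cube roots that appears in the estimation of distribution functions [1].

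Existing point process limits for associated arrays (Bakhtin [3], Balan and Louhichi [4]) do not apply directly, because visits to a small ball are not monotone events. We instead apply the covariance inequality to many disjoint balls at once, with random signs, and return to a single ball through a covering theorem. Random signs are used in this way for integrated variances under strong mixing in [16]. The use of a maximal inequality to discard atypical centres comes from the study of return times (Collet [7]). The recursion in Section 3 is a form of Lindeberg's method. Variance inflation by repeated values was also found for Metropolis–Hastings chains by Sköld and Roberts [19].

## 2 Definitions, assumptions and preliminary results

Throughout, $X_i=(X_{i,1},\dots,X_{i,d})$, $i\in\mathbb Z$, is strictly stationary, square integrable and associated. Association means that $\mathrm{Cov}(F,G)\ge0$ for all square integrable, coordinatewise nondecreasing functions $F,G$ of finitely many $X_{i,a}$. Nondecreasing functions of independent variables are associated, and association passes to limits in distribution [10].

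We write $\mu$ for the distribution of $X_0$ and $B(x,h)$ for the closed Euclidean ball. The numbers $r_j=r_{-j}\geq0$ are defined in (1). For complex variables, $\mathrm{Cov}(F,G)=\mathbb EFG-\mathbb EF\,\mathbb EG$. The letters $C,c$ denote positive constants that may change from line to line. Given $s\in(0,d]$, we consider the following assumptions.

**(H$_s$)** For $\mu$-almost every $x$, $\ \limsup_{h\to0}h^{-s}\mu(B(x,h))<\infty$.

**(C$_s$)** $\ \sum_j r_j^{s/(s+2)}<\infty$.

If $\mu$ has a density $f$, then **(H$_d$)** holds by Lebesgue's differentiation theorem. In that case the estimator is

$$\widehat f_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),$$

where $K$ is a probability density such that

**(K)** $\ 0\le K(u)\le C(1+|u|)^{-d-1}$, and $|K(u)-K(v)|\le C|u-v|(1+|u|)^{-d-2}$ whenever $|u|\le|v|$.

This covers the Gaussian kernel and all Lipschitz densities with compact support.

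Let $\mathbb P_x$ and $\mathbb E_x$ refer to the conditional distribution of the sequence given $X_0=x$. The ties are described by

$$M=\#\{j\in\mathbb Z:X_j=X_0\},\qquad \pi_l(x)=\mathbb P_x(M=l),\qquad\gamma(x)=\mathbb E_xM.$$

When $f$ exists, $f\gamma$ is the density of the total diagonal mass of the pairs $(X_0,X_j)$. It plays the role of $g_2(x,x)$ in [15].

In Sections 2–4, association is used only through the following standard inequality (see [6, 14]).

**LEMMA 2.1.** *Let $F,G$ be complex functions of finitely many $X_i$, with Lipschitz constants $L_i(F),L_i(G)$ in the argument $X_i$. Then*
$$|\mathrm{Cov}(F,G)|\le4\sum_{i,j}L_i(F)L_j(G)\,r_{i-j}.$$

*Proof.* For real $F$, put $\tilde F=\sum_iL_i(F)\sum_aX_{i,a}$, so that $\tilde F\pm F$ are nondecreasing. Define $\tilde G$ likewise for real $G$. Adding the nonnegative numbers $\mathrm{Cov}(\tilde F+F,\tilde G\mp G)$ and $\mathrm{Cov}(\tilde F-F,\tilde G\pm G)$ gives $|\mathrm{Cov}(F,G)|\le\mathrm{Cov}(\tilde F,\tilde G)$. In the complex case, separate real and imaginary parts. □

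**LEMMA 2.2.** *Let $E\subset\mathbb R^d$, $h_0>0$, and let $\Delta$ be a nonnegative function of balls. Suppose that $\sum_k\Delta(Q_k)\le\eta$ for every finite disjoint family of balls with centres in $E$ and radii less than $h_0$. Then the set of $x\in E\cap\operatorname{supp}\mu$ where*
$$\limsup_{h\to0}\frac{\Delta(B(x,h))}{\mu(B(x,h))}>\varepsilon$$
*has outer $\mu$-measure at most $\eta/\varepsilon$.*

*Proof.* Each point of this set is the centre of arbitrarily small balls with $\Delta(Q)>\varepsilon\mu(Q)$. By Vitali's theorem for Radon measures [13, Theorem 2.8], countably many disjoint balls of this kind, with radii less than $h_0$, cover the set up to a $\mu$-null set. □

For the rest of this section assume **(H$_s$)** and **(C$_s$)**. The sets

$$E_A=\{x:\mu(B(x,h))\le Ah^s\text{ for all }h>0\},\qquad A\in\mathbb N,$$

cover $\mu$-almost all of $\mathbb R^d$. To each lag we attach the length $\rho_j=\sup_i2^{-|i-j|}r_i^{1/(s+2)}>0$. It satisfies

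$$\sum_j\rho_j^s<\infty,\qquad r_{j-l}\le2^{(s+2)|l|}\rho_j^{s+2}.\tag{2}$$

**LEMMA 2.3.** *For every $A$ and $j$,*
$$\mathbb P\big(\operatorname{dist}(X_0,E_A)\le\rho_j,\ |X_0-X_j|\le2\rho_j\big)\le C_A\rho_j^s.$$
*Consequently $\gamma<\infty$ $\mu$-almost everywhere. If $s=d$ and $\mu$ has a bounded density, then $\mathbb EM<\infty$.*

*Proof.* Write $\rho=\rho_j$. Partition $\mathbb R^d$ into cubes $D$ of side $\rho$, and keep those containing a point within distance $\rho$ of $E_A$. Put $g_D(y)=\min\{1,(3-\operatorname{dist}(y,D)/\rho)_+\}$. The probability to be estimated is at most

$$\sum_D\mathbb E\,g_D(X_0)g_D(X_j)=\sum_D\big(\mathbb Eg_D(X_0)\big)^2+\sum_D\mathrm{Cov}\big(g_D(X_0),g_D(X_j)\big).$$

The supports of the $g_D$ have bounded overlap, and each lies in a ball of radius $C\rho$ centred in $E_A$. So the first sum on the right is at most $CA\rho^s$.

Let $\epsilon_D$ be independent symmetric signs and $g=\sum_D\epsilon_Dg_D$. The second sum is the average of $\mathrm{Cov}(g(X_0),g(X_j))$ over the signs. As $g$ has Lipschitz constant at most $C/\rho$, Lemma 2.1 bounds this by $Cr_j/\rho^2\le C\rho^s$.

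Summing over $j$ gives $\mathbb E(M;X_0\in E_A)<\infty$. For a bounded density and $s=d$, we have $E_A=\mathbb R^d$ when $A$ is large. □

From now on $Q=B(x,h)$ and $p=\mu(Q)$. We call the lag $j$ *near* if $\rho_j\ge h$ and *far* otherwise. The first result on these lags says that near lags contribute only through ties.

**LEMMA 2.4.** *For $\mu$-almost every $x$ the following hold.*

*(i) For each $j$, $\ \mathbb P(X_0\in Q,X_j\in Q,X_j\ne X_0)=o(p)$ as $h\to0$.*

*(ii) As $m\to\infty$,*
$$\varepsilon_m(x):=\limsup_{h\to0}\frac1p\sum_{|j|>m,\ j\ \mathrm{near}}\big(\mathbb P(X_0\in Q,X_j\in Q)+p^2\big)\longrightarrow0.$$

*Proof.* Over disjoint balls with radii less than $h_0$, the probabilities in (i) add up to at most $\mathbb P(0<|X_0-X_j|\le2h_0)$. This tends to zero with $h_0$, so Lemma 2.2 gives (i).

For $x\in E_A$ we have $p\,\#\{j\text{ near}\}\le A\sum_jh^s\mathbf 1_{\{h\le\rho_j\}}\to0$, by (2) and dominated convergence. Thus the terms $p^2$ may be ignored in (ii).

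Take disjoint balls $Q_k$ with centres in $E_A$ and radii $h_k$. For fixed $j$, the events $\{X_0\in Q_k,X_j\in Q_k\}$ with $h_k\le\rho_j$ are disjoint and contained in the event of Lemma 2.3. By Lemma 2.2, the set $\{x\in E_A:\varepsilon_m(x)>\varepsilon\}$ therefore has outer measure at most $C_A\varepsilon^{-1}\sum_{|j|>m}\rho_j^s$. Since $\varepsilon_m$ is nonincreasing in $m$, (ii) follows. □

For the far lags, define

$$\Delta_m(Q)=\sup\big|\mathrm{Cov}\big(F(X_{-m},\dots,X_m),\,G(X_j,\ j\in I)\big)\big|.$$

The supremum is over all finite sets $I$ of far lags and all complex functions $F,G$ such that:

- $F$ and $G$ have Lipschitz constant at most $1/h$ in each argument;
- $F=0$ when its argument of index $0$ lies outside $Q$;
- as a function of any one argument, the others being fixed, $G$ is constant outside $Q$.

**LEMMA 2.5.** *For $\mu$-almost every $x$ and every $m$, $\ \Delta_m(Q)=o(p)$ as $h\to0$.*

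*Proof.* Take finitely many disjoint balls $Q_k$ with radii $h_k<h_0$, and admissible $F_k,G_k,I_k$ for each. After multiplying $G_k$ by a constant of modulus one, we may suppose $\mathrm{Cov}(F_k,G_k)\ge0$. With independent symmetric signs $\epsilon_k$, set

$$F=\sum_k\epsilon_kh_kF_k,\qquad G=\sum_k\epsilon_kh_k^{-1}G_k.$$

Since the balls are disjoint, moving one argument changes at most two terms of each sum. Hence $L_l(F)\le2$ for $|l|\le m$. Also, $j\in I_k$ implies $\rho_j<h_k$. So $L_j(G)\le2\rho_j^{-2}$, and $L_j(G)=0$ unless $\rho_j<h_0$. Averaging $\mathrm{Cov}(F,G)$ over the signs, and using Lemma 2.1 and (2), we get

$$\sum_k\mathrm{Cov}(F_k,G_k)\le16\sum_{j:\rho_j<h_0}\ \sum_{|l|\le m}\frac{r_{j-l}}{\rho_j^2}\le C_m\sum_{j:\rho_j<h_0}\rho_j^s.$$

The same bound holds for $\sum_k\Delta_m(Q_k)$. It tends to zero with $h_0$, and Lemma 2.2 completes the proof. □

Finally, let $R=\#\{j<0:X_j=X_0\}$ and $R_m=\#\{-m\le j<0:X_j=X_0\}$. Let $B$ be a Borel set and $0\le k<l-1$. Split the event $\{X_0\in B,M=l,R=k\}$ according to the first positive index tied with $0$, and shift that index to the origin. By stationarity, the event has the same probability as $\{X_0\in B,M=l,R=k+1\}$. Thus, given $X_0$ and $M=l$, the variable $R$ is uniform on $\{0,\dots,l-1\}$. For $\mu$-almost every $x$ and all real $a$, this gives

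$$(e^{\mathrm ia}-1)\,\mathbb E_xe^{\mathrm iaR}=\sum_{l\ge1}\frac{\pi_l(x)}l\,(e^{\mathrm ila}-1).\tag{3}$$

## 3 Convergence of the local point process

Fix a $\mu$-null set $\mathcal N$ such that every $x\notin\mathcal N$ belongs to $\operatorname{supp}\mu$ and to some $E_A$, has $\gamma(x)<\infty$, and satisfies (3) and Lemmas 2.4 and 2.5. By the differentiation theorem for Radon measures [13, Chapter 2], we may also require

$$\int_Q\big|\mathbb P_y(R_m=k)-\mathbb P_x(R_m=k)\big|\,\mu(dy)=o(p)\qquad\text{for all }m,k.\tag{4}$$

When $f$ exists, we further require that $x$ be a Lebesgue point of $f$ with $f(x)>0$. The set $\mathcal N$ depends on no kernel and no bandwidth.

Let $\mathcal L(Q)$ be the class of real functions that vanish outside $Q$ and have Lipschitz constant at most $1/h$. They satisfy $|\varphi|\le\mathbf 1_Q$. Put

$$S_n(\varphi)=\sum_{i=1}^n\varphi(X_i),\qquad\Psi_x(\varphi)=\sum_{l\ge1}\frac{\pi_l(x)}l\int(e^{\mathrm il\varphi}-1)\,d\mu.$$

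Then $e^{n\Psi_x}$ is the characteristic functional of the compound Poisson process in which points of multiplicity $l$ have intensity $n\,l^{-1}\pi_l(x)\,\mu$.

**THEOREM 3.1.** *Suppose* **(H$_s$)** *and* **(C$_s$)** *hold, and let $x\notin\mathcal N$. As $n\to\infty$ and $h\to0$, with no relation between them,*

$$\sup_{\varphi\in\mathcal L(Q)}\ \sup_{t\ne0}\ \frac{\big|\mathbb Ee^{\mathrm itS_n(\varphi)}-e^{n\Psi_x(t\varphi)}\big|}{n\,t^2\,\mu(Q)}\longrightarrow0.$$

*Proof.* Fix $m\ge1$ with $\varepsilon_m(x)<\infty$. Write $\xi_j=\varphi(X_j)$, $S_k=S_k(\varphi)$, $\psi_k=\mathbb Ee^{\mathrm itS_k}$ and $\Psi=\Psi_x(t\varphi)$. The terms $o(1)$ below refer to $h\to0$ and are uniform in $k,t,\varphi$. Define

$$W_k=(e^{\mathrm it\xi_k}-1)\,e^{\mathrm it(\xi_{k-1}+\dots+\xi_{k-m})},\qquad\text{so that}\quad|W_k|\le|t|\mathbf 1_Q(X_k).$$

For $k>m$,

$$\psi_k-\psi_{k-1}=\psi_{k-m-1}\,\mathbb EW_0+\mathrm{Cov}\big(W_k,e^{\mathrm itS_{k-m-1}}\big).\tag{5}$$

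We first treat the covariance. Let $S'$ be the part of $S_{k-m-1}$ formed by the $\xi_j$ with $j-k$ far. After a shift by $k$, the functions $W_k/(2t)$ and $e^{\mathrm itS'}/t$ are admissible in the definition of $\Delta_m(Q)$. Hence $|\mathrm{Cov}(W_k,e^{\mathrm itS'})|\le2t^2\Delta_m(Q)$. Moreover, $|e^{\mathrm itS_{k-m-1}}-e^{\mathrm itS'}|\le|t|\sum_j\mathbf 1_Q(X_j)$, where the sum is over the $j<k-m$ with $j-k$ near. Lemmas 2.4 and 2.5 now give

$$\big|\mathrm{Cov}\big(W_k,e^{\mathrm itS_{k-m-1}}\big)\big|\le t^2p\,(\varepsilon_m(x)+o(1)).\tag{6}$$

Next we compute $\mathbb EW_0$. By Lemma 2.4(i), replacing $\xi_{-1}+\dots+\xi_{-m}$ with $R_m\xi_0$ changes it by $t^2p\,o(1)$. The result of this replacement is

$$\int(e^{\mathrm it\varphi(y)}-1)\,\mathbb E_ye^{\mathrm it\varphi(y)R_m}\,\mu(dy).$$

For real $a$,

$$\big|\mathbb E_ye^{\mathrm iaR_m}-\mathbb E_xe^{\mathrm iaR}\big|\le m|a|\sum_{k=0}^m\big|\mathbb P_y(R_m=k)-\mathbb P_x(R_m=k)\big|+|a|\,\mathbb E_x(R-R_m).$$

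From (3) and (4) we obtain

$$|\mathbb EW_0-\Psi|\le t^2p\,\big(\mathbb E_x(R-R_m)+o(1)\big).\tag{7}$$

We also have $|\psi_{k-m-1}-\psi_{k-1}|\le m|t|p$, $|\Psi|\le|t|p$ and $\operatorname{Re}\Psi\le0$. The last two facts give $|e^\Psi-1-\Psi|\le t^2p^2$. Since $p\to0$, relations (5)–(7) yield, for $k>m$,

$$|\psi_k-e^\Psi\psi_{k-1}|\le t^2p\,\big(\varepsilon_m(x)+\mathbb E_x(R-R_m)+o(1)\big).$$

For $k\le m$, the quantities $\psi_k-\psi_{k-1}$ and $\Psi$ differ from $\mathbb E(e^{\mathrm it\xi_0}-1)$ by at most $mt^2p$ and $\gamma(x)t^2p$ respectively. Also $|\psi_{k-1}-1|\le m|t|p$. So $|\psi_k-e^\Psi\psi_{k-1}|\le C_{m,x}t^2p$ for these $k$.

As $|e^\Psi|\le1$, we have $|\psi_n-e^{n\Psi}|\le\sum_{k=1}^n|\psi_k-e^\Psi\psi_{k-1}|$. The upper limit of the supremum in the statement is therefore at most $\varepsilon_m(x)+\mathbb E_x(R-R_m)$. This tends to zero as $m\to\infty$, because $\mathbb E_xR\le\gamma(x)<\infty$. □

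**COROLLARY 3.2.** *Under the same assumptions, as $n\to\infty$ and $h\to0$, uniformly in $\varphi\in\mathcal L(Q)$,*

$$\mathrm{Var}\,S_n(\varphi)=n\gamma(x)\int\varphi^2d\mu+o(np).$$

*If moreover $np\to\infty$, then for each real $u$, again uniformly in $\varphi$,*

$$\mathbb E\exp\Big(\mathrm iu\,\frac{S_n(\varphi)-\mathbb ES_n(\varphi)}{\sqrt{np}}\Big)-\exp\Big(-\frac{u^2\gamma(x)}{2p}\int\varphi^2d\mu\Big)\longrightarrow0.$$

*Proof.* The distribution with characteristic function $t\mapsto e^{n\Psi_x(t\varphi)}$ has mean $\mathbb ES_n(\varphi)$ and variance $n\gamma(x)\int\varphi^2d\mu$. Letting $t\to0$ in the quotient of Theorem 3.1 proves the first statement.

For the second, apply the theorem with $t=u/\sqrt{np}$. Taylor's formula gives

$$\Big|n\Psi_x(t\varphi)-\mathrm it\,\mathbb ES_n(\varphi)+\frac{u^2\gamma(x)}{2p}\int\varphi^2d\mu\Big|\le u^2\sum_ll\,\pi_l(x)\min(1,l|t|),$$

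and the right side tends to zero by dominated convergence. □

**COROLLARY 3.3.** *Suppose $\mu$ has a density $f$,* **(C$_d$)** *holds, $x\notin\mathcal N$ and $nh_n^d\to\lambda\in(0,\infty)$. Then $\sum_{i=1}^n\delta_{(X_i-x)/h_n}$ converges in distribution, in the vague topology, to the compound Poisson process whose points of multiplicity $l$ have intensity $\lambda f(x)\,l^{-1}\pi_l(x)\,du$.*

*Proof.* Let $g$ be Lipschitz with compact support. Then $g((\cdot-x)/h_n)$ is a fixed multiple of an element of $\mathcal L(B(x,Ch_n))$, and $n\mu(B(x,Ch_n))$ is bounded. By Theorem 3.1, the characteristic functional at $g$ converges to

$$\exp\Big(\lambda f(x)\sum_l\frac{\pi_l(x)}l\int(e^{\mathrm ilg(u)}-1)\,du\Big).$$

The mean measures are uniformly bounded on compact sets, so this extends to all continuous $g$ with compact support. Convergence in distribution of the integrals of all such $g$ is equivalent to the statement [11, Theorem 16.16]. □

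## 4 Convergence and asymptotic normality of the estimator

In this section $\mu$ has a density $f$, and **(C$_d$)** and **(K)** hold. We use the following classical fact [20, Chapter I, Theorem 1.25]. If $x$ is a Lebesgue point of $g\in L^1$ and $|G(u)|\le C(1+|u|)^{-d-1}$, then

$$h^{-d}\int G\Big(\frac{x-y}h\Big)g(y)\,dy\longrightarrow g(x)\int G\qquad(h\to0).\tag{8}$$

To deal with unbounded supports, put $\chi(u)=\min\{1,(2-|u|)_+\}$, $K^{(0)}=0$ and $K^{(L)}(u)=K(u)\chi(2^{-L}u)$ for $L\ge1$. The next lemma does not use the normalization $\int K=1$.

**LEMMA 4.1.** *For $x\notin\mathcal N$ there are $n_0$ and $C$ such that, for all $n\ge n_0$, $h>0$ and $L\ge0$,*

$$\mathrm{Var}\sum_{i=1}^n(K-K^{(L)})\Big(\frac{x-X_i}h\Big)\le C\,4^{-L}nh^d.$$

*Proof.* By Corollary 3.2, $\mathrm{Var}\,S_n(\varphi)\le Cnh^d$ for $\varphi\in\mathcal L(B(x,h))$, provided $n\ge n_0$ and $h\le h_0$. For $h>h_0$ the same bound follows from Lemma 2.1, since $\sum_jr_j<\infty$.

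By **(K)**, the function $K^{(l+1)}-K^{(l)}$ has Lipschitz constant at most $C2^{-l(d+2)}$ and vanishes outside $B(0,2^{l+2})$. Evaluated at $(x-\cdot)/h$, it is $C2^{-l(d+1)}$ times an element of $\mathcal L(B(x,2^{l+2}h))$. The corresponding sum over the sample thus has standard deviation at most $C2^{-l}(nh^d)^{1/2}$. Add these bounds over $l\ge L$. □

Write $T_n(x)=\sqrt{nh_n^d}\,\big(\widehat f_n(x)-\mathbb E\widehat f_n(x)\big)$ and $\sigma^2(x)=f(x)\gamma(x)\int K^2$.

**THEOREM 4.2.** *Suppose $\mu$ has a density $f$, and* **(C$_d$)** *and* **(K)** *hold. Let $x\notin\mathcal N$ and*

$$h_n\longrightarrow0,\qquad nh_n^d\longrightarrow\infty.\tag{9}$$

*Then $\mathrm{Var}\,T_n(x)\to\sigma^2(x)$, and $T_n(x)$ converges in distribution to $N(0,\sigma^2(x))$. In particular, $\widehat f_n(x)\to f(x)$ in mean square.*

*Proof.* If $K$ is replaced by $K^{(L)}$, the summands are fixed multiples of $\varphi(X_i)$ with $\varphi\in\mathcal L(B(x,2^{L+1}h_n))$. The measure of this ball is asymptotic to a positive multiple of $h_n^d$. Corollary 3.2 and (8) then give both limits, with variance $f(x)\gamma(x)\int(K^{(L)})^2$.

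By Lemma 4.1, the replacement changes $T_n(x)$ by at most $C2^{-L}$ in $L^2$, so we may let $L\to\infty$. Finally, $\mathbb E\widehat f_n(x)\to f(x)$ by (8). □

For $d=1$ the next theorem allows $h_n=n^{-b}$ with any $b\in(0,1)$. The bandwidth condition for almost sure convergence in [15] requires $b<1/2$.

**THEOREM 4.3.** *Under the assumptions of Theorem 4.2, suppose that $h_n$ is nonincreasing and $\sum_n(n^2h_n^d)^{-1}<\infty$. Then $\widehat f_n(x)\to f(x)$ almost surely.*

*Proof.* Fix $q>1$ and put $n_k=\lceil q^k\rceil$. Let $K^+(u)$ and $K^-(u)$ be the maximum and minimum of $K(tu)$ over $1\le t\le q$. Both satisfy **(K)**. Consider the averages

$$Y^\pm_{k,l}=\frac{q^{ld}}{n_k}\sum_{i=1}^{n_k}K^\pm\big(q^l(x-X_i)\big),\qquad l\ge0,\quad q^{-l}\ge h_{n_{k+1}}.$$

By Lemma 4.1, for large $k$ their variances add up over $l$ to at most $C/(n_kh_{n_{k+1}}^d)$. This is summable in $k$, by the assumptions on $h_n$. So $\max_l|Y^\pm_{k,l}-\mathbb EY^\pm_{k,l}|\to0$ almost surely.

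If $n_k\le n\le n_{k+1}$ and $q^{-l-1}<h_n\le q^{-l}$, then

$$\frac{n_k}{n_{k+1}}Y^-_{k,l}\le\widehat f_n(x)\le q^d\,\frac{n_{k+1}}{n_k}Y^+_{k+1,l}.$$

By (8), almost surely all limit points of $\widehat f_n(x)$ lie between $q^{-1}f(x)\int K^-$ and $q^{d+1}f(x)\int K^+$. Both bounds tend to $f(x)$ as $q\downarrow1$. □

The limit variance can be estimated from the ties in the sample, with no further smoothing parameter. Put

$$V_n(x)=\frac1{nh_n^d}\sum_{i,j=1}^n\mathbf 1_{\{X_i=X_j\}}K^2\Big(\frac{x-X_i}{h_n}\Big).$$

**THEOREM 4.4.** *Under the assumptions of Theorem 4.2, suppose that $f$ is bounded and $K$ has compact support. Outside a $\mu$-null set not depending on $K$ or $h_n$, we have $V_n(x)\to\sigma^2(x)$ in probability. Hence $T_n(x)/\sqrt{V_n(x)}$ converges in distribution to $N(0,1)$.*

*Proof.* Let $g_k(y)=f(y)\mathbb P_y(X_k=X_0)$. By Lemma 2.3, $\sum_kg_k=f\gamma$ is integrable. Take $x\notin\mathcal N$ that is a Lebesgue point of every $g_k$ and of every $\sum_{|k|>m}g_k$. By (8), the terms of $V_n$ with $|j-i|>m$ have a mean whose upper limit is at most $\sum_{|k|>m}g_k(x)\int K^2$. It is therefore enough to show that, for fixed $k$, the terms with $j-i=k$ converge in probability to $g_k(x)\int K^2$. By (8), their mean has this limit.

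Write $K((x-\cdot)/h_n)$ as a fixed multiple of $\varphi\in\mathcal L(Q)$, where $Q=B(x,Ch_n)$. By Lemma 2.4(i), we may replace $\mathbf 1_{\{X_i=X_{i+k}\}}\varphi^2(X_i)$ with $\eta_i=\varphi(X_i)\varphi(X_{i+k})$, at a cost $o(p)$ in $L^1$ for each term.

Fix $i$ and consider $\sum_j\mathrm{Cov}(\eta_i,\eta_j)$. The indices $j$ for which both $j-i$ and $j+k-i$ are far contribute together at most $4\Delta_{|k|}(Q)$. The other indices contribute at most

$$2\sum_{l\text{ near}}\big(\mathbb P(X_0\in Q,X_l\in Q)+p^2\big)=O(p).$$

Thus $\mathrm{Var}\sum_i\eta_i=O(np)=o\big((nh_n^d)^2\big)$, which proves the claim. □

An exceptional set is unavoidable, even for $1$-dependent sequences with a smooth density. Let $X_i=\min(Z_i,2Z_{i+1})$, with $Z_i$ independent standard normal variables. There are no ties, so $\gamma=1$. However, $X_0=2Z_1=2X_1$ on an event whose conditional probability given $Z_1$ tends to $1/4$ as $Z_1\to0$. The rest of the distribution of $(X_0,X_1)$ has a bounded density. Hence

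$$\mathrm{Var}\,T_n(0)\longrightarrow f(0)\int K^2+\frac1{\sqrt{8\pi}}\int K(u)K(2u)\,du.$$

## 5 Necessity of the covariance condition

We now construct associated sequences with many ties and small covariances. Each observation follows a path down a tree, steered by moving minima whose windows grow with the depth. Paths are mapped to $\mathbb R^d$ so that raising one binary digit raises every coordinate by at least as much as all later digits can lower it. This is what gives association in every dimension.

Fix $s\in(0,d]$ and an integer $\nu$ with $2^\nu\ge d\nu+2$ and $2^{\nu s}>3$. Put

$$a_k=2^{-\nu k},\qquad N_k=\lceil s\nu k\rceil,\qquad\ell_k=N_{k+1}-N_k\in[1,d\nu].$$

Then $a_k^s/2\le2^{-N_k}\le a_k^s$. A *window sequence* is a sequence of positive integers $J_k$, $k\ge0$, with $J_{k+1}\ge3J_k$. The constants in the next two lemmas depend only on $d,s,\nu$.

A *node* of depth $k$ is a word $v=(v_0,\dots,v_{k-1})$ with letters $v_l\in\{0,1\}^{\ell_l}$. There are $2^{N_k}$ such nodes. For each node $v$ of depth $k$, each $q\le\ell_k$ and each $i\in\mathbb Z$, let $Z_i(v,q)$ be a Bernoulli variable with parameter $2^{-1/J_k}$. All these variables are independent. Let $b_i(v)\in\{0,1\}^{\ell_k}$ have coordinates

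$$b_i(v,q)=\min\big(Z_i(v,q),\dots,Z_{i+J_k-1}(v,q)\big).$$

Each coordinate is a fair bit. At a lag $0\le j\le J_k$, its two values both equal $1$ with probability $2^{-1-j/J_k}$, and hence both equal $0$ with the same probability. So, for every letter $\beta$,

$$\mathbb P\big(b_i(v)=b_{i+j}(v)=\beta\big)=2^{-\ell_k(1+j/J_k)},\qquad0\le j\le J_k.\tag{10}$$

The path $\omega_i=(\omega_{i,0},\omega_{i,1},\dots)$ is defined recursively by $\omega_{i,k}=b_i(\omega_{i,0},\dots,\omega_{i,k-1})$. For fixed $i$, its letters are independent and uniform.

Let $z_1,\dots,z_{d\nu}$ be the vectors $2^{-l}e_a$, where $1\le l\le\nu$ and $e_1,\dots,e_d$ is the canonical basis. With $\mathbf e=(1,\dots,1)$, define

$$w(\beta)=\sum_q\beta_q(\mathbf e+z_q),\qquad X_i=\sum_{k\ge0}a_k\,w(\omega_{i,k}).$$

**LEMMA 5.1.** *The sequence $X_i$ is bounded, strictly stationary and associated. Its marginal $\mu$ does not depend on the window sequence. It satisfies $\mu(B(x,h))\le Ch^s$ for all $x$ and $h$, and $\mu(B(x,h))\ge ch^s$ for $x\in\operatorname{supp}\mu$ and $h\le1$. Moreover, for $j\ge1$,*

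$$r_j\le Ca_\kappa^{s+2},\qquad\text{where }\kappa=\min\{k:J_k\ge j\}.\tag{11}$$

*Proof.* Stationarity is clear, and so is the fact that $\mu$ does not depend on the windows. Call $\sum_{l<k}a_lw(\omega_{i,l})$ the *head* of $X_i$ at depth $k$, and the remainder its *tail*. The coordinates of $w$ lie in $[0,d\nu+1]$, and $d\nu+1\le2^\nu-1$. So the coordinates of the tail lie in $[0,a_{k-1}]$. In particular $X_i$ is bounded.

Suppose some of the variables $Z$ are increased. If the path $\omega_i$ changes, let $k$ be the index of the first letter that changes. This letter is read at the same node as before, so its bits can only increase. Every coordinate of $a_kw(\omega_{i,k})$ therefore gains at least $a_k$, while each coordinate of the sum of the later terms loses at most $a_k$. Hence $X_i$, and likewise each of its heads, is a nondecreasing function of the variables $Z$. Each head involves finitely many of them, so the heads are associated, and so is their limit.

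The head at depth $k$ belongs to $a_k\mathbb Z^d$, and it determines the node reached at that depth. Indeed, dividing the head by $a_{k-1}$ and reducing modulo $\mathbb Z^d$ leaves $\sum_q\beta_qz_q$ with $\beta=\omega_{i,k-1}$. The binary digits of this vector give the last letter, and we continue by induction. Consequently,

$$\text{a ball of radius at most }a_k\text{ can be reached through at most }C\text{ nodes of depth }k.\tag{12}$$

Each such node has probability $2^{-N_k}$, which gives the upper bound on $\mu$. The lower bound holds because the points reached through one node of depth $k$ form a set of diameter at most $Ca_k$.

For (11), note that the windows at depths less than $\kappa$ are shorter than $j$. The nodes reached by $\omega_0$ and $\omega_j$ at depth $\kappa$ are therefore independent, and they coincide with probability $2^{-N_\kappa}$. Condition on the variables attached to depths less than $\kappa$. Each tail then has a fixed distribution, and the two tails are independent unless these nodes coincide. Thus $\mathrm{Cov}(X_{0,a},X_{j,b})\le2^{-N_\kappa}a_{\kappa-1}^2$. □

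**LEMMA 5.2.** *Put $\Sigma_k=\sum_{l<k}J_la_l^s$. For $k\ge1$, $n\ge J_k$ and $h\le a_k$,*

$$\sup_x\mathbb P\big(X_i\in B(x,h)\text{ for some }1\le i\le n\big)\le\frac{Cnh^s}{\Sigma_k}.$$

*Moreover, the expected number of distinct values among $X_1,\dots,X_n$ is at most $Cn/\Sigma_k$.*

*Proof.* Fix a node $v$ of depth $L$. Let $U(n)$ be the probability that one of $\omega_1,\dots,\omega_n$ visits $v$, and put $\delta(n)=2^{N_L}U(n)/n$. By stationarity the increments of $U$ are nonincreasing, so $\delta$ is nonincreasing.

Let $1\le k\le L$ and take for the moment $n=J_{k-1}$. Put $I=\{1,\dots,n\}$ and $I'=\{2n+1,\dots,3n\}$. Let $P$ be the probability that the ancestor of $v$ at depth $k$ is visited during $I$.

Consider a node of depth $l\ge k$. By (10) with $j=1$, the probability that it shows a prescribed letter at some time in $I$ is at most $2^{-\ell_l}(1+\ell_ln/J_l)$. Different nodes carry independent variables, and $\sum_{l\ge k}n/J_l\le1/2$. Therefore

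$$U(n)\le C\,P\,2^{N_k-N_L}.$$

The windows at depths less than $k$ have length at most $n$. So the ancestor is visited during both $I$ and $I'$ with probability $P^2$. On this event let $i\in I$ and $i'\in I'$ be the first visiting times, which depend only on the variables at depths less than $k$. Since $i'-i\le J_k$, (10) shows that both paths continue to $v$ with conditional probability

$$\prod_{l=k}^{L-1}2^{-\ell_l(1+(i'-i)/J_l)}\ge c\,2^{N_k-N_L}.$$

Combining the two estimates,

$$U(3n)\le3U(n)-cP^22^{N_k-N_L}\le3U(n)-c\,U(n)^2\,2^{N_L-N_k}.$$

As $J_k\ge3n$, it follows that $\delta(J_k)\le\delta(J_{k-1})-cJ_{k-1}a_{k-1}^s\,\delta(J_{k-1})^2$. Hence

$$\frac1{\delta(J_k)}\ge\frac1{\delta(J_{k-1})}+cJ_{k-1}a_{k-1}^s.$$

Summing these inequalities gives

$$U(n)\le Cn\,2^{-N_L}/\Sigma_k\qquad\text{for all }n\ge J_k,\ L\ge k.\tag{13}$$

For the first statement, choose $L$ with $a_{L+1}<h\le a_L$ and use (12). For the second, sum (13) over all nodes of depth $L$ and let $L\to\infty$. This bounds the expected number of distinct paths, and so of distinct values. □

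We call a sequence $\theta_j>0$, $j\ge1$, *regular* if it is nonincreasing and $\inf_j\theta_{2j}/\theta_j>0$. In what follows, $K$ is a fixed probability density satisfying **(K)**.

**THEOREM 5.3.** *Let $s\in(0,d]$, and let $\theta$ be regular with $\sum_j\theta_j^{s/(s+2)}=\infty$.*

*(a) There is a bounded, strictly stationary associated sequence with $r_j=O(\theta_j)$, whose marginal satisfies the bounds of Lemma 5.1, such that $M=\infty$ almost surely and*
$$\sup_x\mathbb P\big(X_i\in B(x,h)\text{ for some }1\le i\le n\big)=o(nh^s)\qquad(n\to\infty,\ h\to0).$$

*(b) If $s=d$, this sequence has a bounded density, and there is a bandwidth satisfying (9) for which $\widehat f_n(x)\to0$ in probability at every $x$.*

*(c) If $s=d$, then for every bandwidth satisfying (9) there is a bounded, strictly stationary associated sequence, with a bounded density and $r_j=O(\theta_j)$, for which $(T_n(x))_n$ fails to be tight at $\mu$-almost every $x$.*

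*Proof.* If $\theta_j$ does not tend to zero, replace it by $1/j$. Normalize so that $\theta_1=1$. Take $\nu$ so large that also $\theta_{3j}\ge2^{-\nu(s+2)}\theta_j$ for all $j$. Then

$$J_k^*=\max\{j:\theta_j\ge a_k^{s+2}\}$$

is a window sequence. For $J^*_{k-1}<j\le J_k^*$ we have $\theta_j^{s/(s+2)}\le Ca_k^s$, so $\sum_kJ_k^*a_k^s=\infty$. By (11), every window sequence with $J_k\le J_k^*$ for all $k$ gives $r_j=O(\theta_j)$.

(a) Take $J=J^*$. Lemma 5.2 gives the estimate, and shows that the expected number of distinct values is $o(n)$. This expectation is at least $n\,\mathbb P(R=0)$. Hence almost surely every index is tied with an earlier one, and $M=\infty$.

(b) The bound $\mu(B(x,h))\le Ch^d$ gives a bounded density. Let $\eta_n$ be the supremum, over $h\le n^{-1/(4d)}$, of the left side in (a) divided by $nh^d$. Then $\eta_n\to0$. Define $h_n$ by $nh_n^d=\min(n^{1/2},\eta_n^{-1/2})$, so that (9) holds.

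For each fixed $A$, the ball $B(x,Ah_n)$ contains no observation with probability tending to one. The observations outside it contribute at most $\|f\|_\infty\int_{|u|>A}K$ to the mean of $\widehat f_n(x)$. Now let $A\to\infty$.

(c) Consider first a window sequence with $J_{k+1}=3J_k$ for all large $k$, and with $\Sigma_k\ge\tau$ for some $k$. By (11) and $2^{\nu d}>3$, condition **(C$_d$)** holds. Compare Lemma 5.2 with the probability that the limit process of Corollary 3.3 has a point in the open unit ball, and let $\lambda\to0$. This gives $f(x)\,\mathbb E_x(1/M)\le C/\tau$ for $\mu$-almost every $x$. By Jensen's inequality, $\sigma^2(x)\ge c\tau f(x)^2$. Theorem 4.2 then shows that, for $\mu$-almost every $x$ and all $n$ large enough (depending on $x$),

$$\mathbb P\big(|T_n(x)|\le2\tau^{1/4}\big)\le\frac{C}{\tau^{1/4}f(x)},\tag{14}$$

where $C$ does not depend on $\tau$ or on the windows.

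We now choose window sequences $J^{(\tau)}\le J^*$ and integers $n_\tau$, $L_\tau$ by induction on $\tau=1,2,\dots$, starting from $L_0=0$ and $n_0=0$.

- The sequence $J^{(\tau)}$ agrees with $J^{(\tau-1)}$ at depths less than $L_{\tau-1}$. It then follows $J^*$ until $\Sigma_k\ge\tau$, and triples at each step afterwards.
- The integer $n_\tau>n_{\tau-1}$ is such that (14) holds for $J^{(\tau)}$ and $n=n_\tau$, outside a set of $\mu$-measure at most $2^{-\tau}$.
- The integer $L_\tau>L_{\tau-1}$ is so large that moving each observation by at most $\sqrt d\,a_{L_\tau-1}$ changes $(n_\tau h_{n_\tau}^d)^{1/2}\,\widehat f_{n_\tau}(x)$ by at most $1$, for every $x$. This is possible because $K$ is Lipschitz.

The pointwise limit $J$ of the $J^{(\tau)}$ is a window sequence with $J\le J^*$. It agrees with $J^{(\tau)}$ at depths less than $L_\tau$. The two corresponding sequences of observations have the same marginal, and can be constructed with the same heads at depth $L_\tau$. By (14) and the Borel–Cantelli lemma, the sequence built from $J$ satisfies

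$$\mathbb P\big(|T_{n_\tau}(x)|\le\tau^{1/4}\big)\longrightarrow0$$

for $\mu$-almost every $x$. So $(T_n(x))_n$ is not tight at these points. □

In the example of part (a), a ball that is expected to receive a fixed positive number of observations is empty with probability tending to one. The approximation of Theorem 3.1 therefore breaks down, for every $s\in(0,d]$, as soon as a regular covariance bound violates **(C$_s$)**. For the estimator, Theorems 4.2 and 5.3 combine into the following criterion.

**THEOREM 5.4.** *Let $d\ge1$, let $\theta$ be regular, let $K$ be a probability density satisfying* **(K)**, *and fix a bandwidth satisfying (9). Let $\mathcal C$ be the class of strictly stationary, square integrable associated sequences in $\mathbb R^d$ with a marginal density and $r_j=O(\theta_j)$. The following are equivalent.*

*(i) $\sum_j\theta_j^{d/(d+2)}<\infty$.*

*(ii) For every sequence in $\mathcal C$, with the given bandwidth, $T_n(x)$ converges in distribution to a Gaussian variable at $\mu$-almost every $x$.*

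*(iii) For every sequence in $\mathcal C$ and every bandwidth satisfying (9), $\widehat f_n(x)\to f(x)$ in probability at $\mu$-almost every $x$.*

*Proof.* Theorem 4.2 shows that (i) implies (ii) and (iii). If (i) fails, parts (c) and (b) of Theorem 5.3 contradict (ii) and (iii), respectively. □
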